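# ONE MODEL, THREE PRICES: THE SAMPLE COST OF SOLVING A LEARNED LOW-RANK MARKOV GAME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A standard way to learn an equilibrium is to fit one model and pass it to a game solver. We ask what this costs when exploration and estimation are unrestricted, but the fitted model must lie in the hypothesis class and the solver sees only that model. We consider discounted games of rank $d$ with a finite realizable class $\mathcal M$, known rewards in $[0,1-\gamma]$, resets, and $H=1/(1-\gamma)$.

In zero-sum games with $A$ and $B$ actions, an exact solver has worst-case cost $\widetilde\Theta(dABH^2\log|\mathcal M|/\epsilon^2)$ transitions. The lower bound requires $A,B\ge3$, $d\ge4$, $H\ge\log_2d$, small $\epsilon$, and a class size at least polynomial in these parameters. An entropy-regularized solver replaces the product by a sum: $\widetilde O(d^2(A+B)H^5\log|\mathcal M|/\epsilon^3)$ transitions suffice.

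General-sum games admit no such repair. Take any solver, any even number of players, and any action count above a universal constant. For $\gamma\ge1/2$, some class then forces a fixed positive power of the joint-action count at constant accuracy, which is exponential in the number of players. A learner allowed to solve an averaged model needs only polynomially many transitions. The results are statistical: our learner enumerates the class.

## 1 INTRODUCTION

Model-based learning usually divides the work in two. An estimator selects a model from a given family, and a solver computes an equilibrium of that model. In a game, this equilibrium may deter a deviation through one joint action that the learner has hardly tried. The solver cannot tell whether the data support that part of the model.

Anonymous (2027) compare this *nominal* equilibrium with a pair assembled from two confidence games. They prove the same interaction bound for both, $\widetilde O(d^2J(J+d^2)H^5\log|\mathcal M|/\epsilon^2)$, where $J$ is the joint-action count. They also show that the nominal pair can have a much worse certificate, and they note that this does not separate sample complexities. We ask whether solving one fitted model really requires more data, and whether a better solver can remove the difference.

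The answer has three parts. Under the conditions of Corollary 8 and Theorems 9 and 10, the worst-case transition counts are

$$
\underbrace{\widetilde\Theta\!\left(\frac{dABH^2\log|\mathcal M|}{\epsilon^2}\right)}_{\text{zero-sum, exact solver}},\qquad
\underbrace{\widetilde O\!\left(\frac{d^2(A+B)H^5\log|\mathcal M|}{\epsilon^3}\right)}_{\text{zero-sum, entropic solver}},\qquad
\underbrace{\text{at least }J^{c}}_{\text{general-sum, any solver}},
$$

where $c>0$ is universal. The second count is below the first once $\min\{A,B\}$ exceeds $dH^3/\epsilon$ by logarithmic factors. Both lower bounds allow arbitrary adaptive exploration, arbitrary model selection, and unlimited computation. Both hold on classes where one fixed profile is accurate in every model, so the entire cost comes from the division of work.

Our contributions are:

- **The price of exact solving.** We determine the worst-case cost of nominal output in zero-sum low-rank games up to logarithms, in the parameter range of Theorem 9.
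- **A repair for zero-sum games.** The entropy-regularized equilibrium of one fitted model transfers to the true game at a cost linear in $A+B$, up to logarithms. The solver receives no bonus, confidence set, or data.
- **No repair for general-sum games.** For every solver, including randomized and computationally unbounded ones, some class makes Nash learning through one fitted model exponential in the number of players.

**Closest related work.** Besides Anonymous (2027), Ni et al. (2023) give low-rank guarantees that depend on the joint-action count. Chen et al. (2022) obtain equilibria from all-policy model estimation. In tabular games, $A+B$ dependence is attainable (Bai et al., 2020). Zhang et al. (2020) prove an $AB$ lower bound when rewards are revealed only after sampling. Our learner knows the rewards, and only its output is restricted. Costs of restricting the output to the class are known in supervised learning (Daniely & Shalev-Shwartz, 2014).

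For episodic low-rank MDPs, Huang & Cheng (2026) give matching bounds. We use their waiting action to obtain one horizon factor. Our exploration routine combines online model aggregation, as used for games by Foster et al. (2023), with elimination arguments from Jiang et al. (2017) and Liu et al. (2023). Unilateral coverage is due to Cui & Du (2022). The games in our last lower bound adapt the path embeddings of Hirsch et al. (1989), Babichenko (2016), and Rubinstein (2016). There, equilibria are hard to find. In our classes the learner already knows one, and the new step is a counting argument against an arbitrary solver.

## 2 PROBLEM AND LEARNING PROTOCOL

A game has a finite state space $\mathcal S$, $m$ players with $A_1,\dots,A_m$ actions, and a joint-action space $\mathcal Z$ of size $J\ge2$. It has a kernel $P$, rewards $r_i\in[0,1-\gamma]$, a discount $\gamma\in(0,1)$, and an initial law $d_0$. Write $v^\kappa_{P,i}\in[0,1]$ for player $i$'s discounted return under a joint policy $\kappa$. A *profile* is a stationary product policy.

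**Definition 1** (Nash gap)**.**
$$\mathrm{Gap}_P(\sigma):=\sum_{i=1}^m\Big(\max_{\sigma_i'}v_{P,i}^{\sigma_i',\sigma_{-i}}-v^\sigma_{P,i}\Big).$$

A zero-sum game has $m=2$, $r=r_1$, and $r_2=1-\gamma-r$. Its action counts are $A,B$, and we omit the index $i=1$. Definition 1 is then the duality gap $\max_{\pi'}v_P^{\pi',\nu}-\min_{\nu'}v_P^{\pi,\nu'}$.

**Assumption 2** (Realizability and access)**.** *The learner knows the rewards, $\gamma$, $d_0$, and a finite class $\mathcal M$ of at least two kernels that contains the true kernel $P^\star$. Each member has rank at most $d$ as a matrix indexed by $(s,z)$ and $s'$. The learner controls all players, observes transitions, and may reset to $d_0$ at any time.*

Our upper bounds need no feature normalization. In our hard instances, every transition is a mixture of at most $d$ fixed distributions, so the normalization of Anonymous (2027) also holds.

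**Definition 3** (Solvers and plug-in learners)**.** *A* solver *$\mathsf S$ is a possibly randomized map from a fully specified game and a target accuracy to a profile. A* plug-in learner *for $\mathsf S$ knows both $\mathsf S$ and $\mathcal M$. It interacts arbitrarily, chooses $\widehat P\in\mathcal M$, and returns the output of $\mathsf S$ on the game with kernel $\widehat P$.*

A learner *solves $\mathcal M$ to accuracy $\epsilon$ with budget $T$* if it uses at most $T$ transitions and, for each $P^\star\in\mathcal M$, returns a profile of true gap at most $\epsilon$ with probability at least $3/4$. Throughout, $\epsilon\le1$. Tildes hide polylogarithmic factors in $d,H,\sum_iA_i,\log|\mathcal M|$, and the inverse accuracy and failure probability.

## 3 TRANSFER FROM UNILATERAL ACCURACY

Suppose two kernels agree closely whenever, at each step, at most one player departs far from a reference pair. We show that regularization keeps the equilibrium almost entirely within this region.

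### 3.1 Accuracy under a cap

After each action, terminate the trajectory with probability $1-\gamma$. The final state–action pair has the normalized occupancy law $d_P^\kappa$, and $v_{P,i}^\kappa=H\,\mathbb E_{d_P^\kappa}r_i$. Let $\mathsf h$ be the Hellinger metric, with $\mathsf h^2(p,q)=1-\sum\sqrt{pq}$. Abbreviate $\mathsf h^2(P(\cdot\mid s,z),P'(\cdot\mid s,z))$ by $\mathsf h^2_{P,P'}(s,z)$.

**Definition 4** (Caps)**.** *A* cap *of mass $\Lambda$ is a function $c\ge0$ with $1\le\sum_zc(s,z)\le\Lambda$ for every $s$. A history-dependent joint policy* obeys *$c$ if it always plays $z$ at $s$ with probability at most $c(s,z)$.*

*Let $D_\kappa(P,P')$ be the Hellinger distance between the laws of the terminated trajectory under $\kappa$. Let $D_c(P,P')$ be its supremum over policies obeying $c$. Write $D_c(P,P'\mid s)$ when the initial state is $s$.*

**Lemma 5** (Trajectory comparisons)**.**

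*(a)* $|v^\kappa_{P,i}-v^\kappa_{P',i}|\le\sqrt2D_\kappa(P,P')$.

*(b)* $D_\kappa(P,P')^2\le10H\,\mathbb E_{d^\kappa_P}\mathsf h^2_{P,P'}$.

*(c) If $D_c(\widehat P,\overline P)$ and $D_c(P,\overline P)$ are at most $\zeta\in(0,1/3]$, then every $\kappa$ obeying $c$ satisfies*
$$\sum_{t\ge0}\gamma^t\,\mathbb E_{P,\kappa}\big[D_c(\widehat P,\overline P\mid s_t)^2\big]\le16H\zeta^2\log(1/\zeta).$$

Part (b) is a known form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2024). Appendix A.1 proves all three parts.

### 3.2 The entropic solver stays near the cap

Let $\mathcal H$ denote entropy. For $\tau>0$, define
$$\mathrm{val}_\tau(Q):=\max_x\min_y\{x^\top Qy+\tau\mathcal H(x)-\tau\mathcal H(y)\}.$$
The map $V\mapsto\mathrm{val}_\tau(r+\gamma PV)$ is a $\gamma$-contraction. The *entropic solver* $\mathsf S_\tau$ returns the unique statewise saddle points at its fixed point. This is the logit equilibrium (McKelvey & Palfrey, 1995; Cen et al., 2021). From every state, it is a saddle point of the discounted return with the two entropy terms added at each step. Removing those terms gives
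$$\mathrm{Gap}_P(\mathsf S_\tau(P))\le\tau H\log J.\tag{1}$$

**Proposition 6** (Transfer of a regularized equilibrium)**.** *Consider a zero-sum game with $\tau H\log J\le1$. For any kernel $\overline P$, put $(\bar\pi,\bar\nu)=\mathsf S_\tau(\overline P)$ and*
$$c(s,a,b):=3\bar\pi(a\mid s)+3\bar\nu(b\mid s).\tag{2}$$
*If $D_c(\widehat P,\overline P)$ and $D_c(P^\star,\overline P)$ are at most $\zeta\in(0,1/3]$, then*
$$\mathrm{Gap}_{P^\star}(\mathsf S_\tau(\widehat P))\le\tau H\log J+6\zeta+\frac{1024H\zeta^2\log(1/\zeta)}{\tau^2}.\tag{3}$$

The cap has mass $3(A+B)$. The proposition makes no rank assumption.

*Proof.* Let $(\hat\pi,\hat\nu)=\mathsf S_\tau(\widehat P)$ and $u(s)=D_c(\widehat P,\overline P\mid s)$. At a fixed state $s$, let $\widehat Q,\overline Q$ be the matrices $r+\gamma PV$ at the two regularized fixed points, and set $E=\widehat Q-\overline Q$. We suppress $s$ in the strategies.

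*Unilateral errors.* Let $q$ be an action law of the form $e_a\times\bar\nu$ or $\bar\pi\times e_b$. Consider the policy that first plays $q$ and then follows $(\hat\pi,\bar\nu)$. It obeys $c$. Count its entropy terms from the second step onward. By the saddle inequalities, its regularized return is at least $\langle q,\widehat Q\rangle$ under $\widehat P$ and at most $\langle q,\overline Q\rangle$ under $\overline P$.

Both returns are means of the same function of the terminated trajectory. Its range has length at most $1+\tau H\log J\le2$. Hence $\langle q,E\rangle\le2\sqrt2u(s)$. Continuing with $(\bar\pi,\hat\nu)$ gives the opposite sign, so
$$\max\{\|E\bar\nu\|_\infty,\|\bar\pi^\top E\|_\infty\}\le2\sqrt2u(s).\tag{4}$$

*Movement of the strategies.* Let
$$I(s)=\mathrm{KL}(\hat\pi\|\bar\pi)+\mathrm{KL}(\bar\pi\|\hat\pi)+\mathrm{KL}(\hat\nu\|\bar\nu)+\mathrm{KL}(\bar\nu\|\hat\nu).$$
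Up to additive constants, a regularized saddle point satisfies $\tau\log x=Qy$ and $\tau\log y=-Q^\top x$. The standard monotonicity computation therefore gives
$$
\begin{aligned}
\tau I(s)&=(\hat\pi-\bar\pi)^\top(\widehat Q\hat\nu-\overline Q\bar\nu)-(\hat\pi^\top\widehat Q-\bar\pi^\top\overline Q)(\hat\nu-\bar\nu)\\
&=(\hat\pi-\bar\pi)^\top E\bar\nu-\bar\pi^\top E(\hat\nu-\bar\nu).
\end{aligned}
$$
The term $\hat\pi^\top\widehat Q\hat\nu$ has canceled because the game is zero-sum. Pinsker's inequality and (4) yield $\tau I\le2\sqrt2u\sqrt{2I}$, or $I\le16u^2/\tau^2$.

*Mass outside the cap.* For $w\ge2$ we have $w-2\le(w-1)\log w$. Thus
$$\ell(s):=\sum_b(\hat\nu(b)-2\bar\nu(b))_+\le I(s).$$
The strategy $\tilde\nu=\min\{\hat\nu,2\bar\nu\}+\ell\bar\nu$ is at most $3\bar\nu$ and lies within total variation $\ell$ of $\hat\nu$. In particular, every $(\pi,\tilde\nu)$ obeys $c$. For $P\in\{\widehat P,P^\star\}$, the performance-difference identity and Lemma 5(c) give
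$$|v_P^{\pi,\hat\nu}-v_P^{\pi,\tilde\nu}|\le\sum_t\gamma^t\mathbb E_{P,\pi,\tilde\nu}\ell(s_t)\le\chi:=\frac{256H\zeta^2\log(1/\zeta)}{\tau^2}.$$
Lemma 5(a) now gives $|v_{P^\star}^{\pi,\hat\nu}-v_{\widehat P}^{\pi,\hat\nu}|\le2\chi+2\sqrt2\zeta$ for every stationary $\pi$. The same bound holds for $(\hat\pi,\nu)$. Adding both bounds to (1) proves (3). □

## 4 THE LEARNER: AVERAGE, TEST, AND EXPLORE

Proposition 6 needs a reference kernel that is accurate under its own cap. Algorithm 1 finds one for any rule $P\mapsto c[P]$ that assigns caps of mass $\Lambda$.

A *probe* with $(\kappa,c)$ runs a geometric roll-in under $\kappa$. This returns a state $s$ from the state marginal $\rho^\kappa$ of $d^\kappa_{P^\star}$. The probe then draws $z$ proportionally to $c(s,\cdot)$ and records the resulting transition. Its expected cost is $H$ transitions.

---

**Algorithm 1** Average, test, and explore

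**Require:** $\mathcal M$, cap rule $c[\cdot]$, accuracy $\zeta$, parameters $R,L,n$

For $j=1,\dots,R$:

1. **Average.** Starting from the uniform prior on $\mathcal M$, make $(j-1)n$ probes. Before probe $k$, form the posterior mean kernel $\overline P^k$. Use its cap and a uniformly chosen roll-in from $\kappa_1,\dots,\kappa_{j-1}$. Let $\overline P$ be a uniformly chosen $\overline P^k$, or any model if $j=1$.
2. **Test.** With $c=c[\overline P]$, make $n$ fresh probes for each previous roll-in. Using their log likelihood $\mathcal L$, set $\mathcal V=\{P\in\mathcal M:\mathcal L(P)\ge\max_{P'\in\mathcal M}\mathcal L(P')-L\}$.
3. If $D_c(P,\overline P)\le\zeta$ for every $P\in\mathcal V$, **return** $(\overline P,\mathcal V)$.
4. **Explore.** Otherwise choose $\kappa_j$ obeying $c$ with $D_{\kappa_j}(P,\overline P)>\zeta$ for some $P\in\mathcal V$.

---

**Fixed caps.** When $c$ does not depend on $P$, omit step 1 and keep all earlier probes. Step 2 then adds probes only for the newest roll-in, and $\overline P$ is a maximum-likelihood member of $\mathcal M$.

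## 5 STATISTICAL GUARANTEES: PRODUCT AND SUM

**Theorem 7** (Accuracy under the model's own cap)**.** *Let Assumption 2 hold and let $\zeta,\delta\in(0,1)$. With the parameters of Appendix A.2, with probability at least $1-\delta$, Algorithm 1 returns with $P^\star\in\mathcal V$ after*
$$\widetilde O\big(d^2\Lambda H^2\log|\mathcal M|/\zeta^2\big)$$
*transitions. For a fixed cap, $d^2$ improves to $d$.*

**Corollary 8** (Three outputs)**.** *Under Assumption 2, each row below attains true gap at most $\epsilon$ with probability at least $1-\delta$.*

| | Games | Output | Transitions |
|---|---|---|---|
| (a) | Zero-sum | Any exact equilibrium of a fitted $\widehat P\in\mathcal M$ | $\widetilde O(dABH^2\log\lvert\mathcal M\rvert/\epsilon^2)$ |
| (b) | Zero-sum | $\mathsf S_\tau(\widehat P)$ with $\widehat P\in\mathcal M$ and $\tau=\epsilon/(2H\log J)$ | $\widetilde O(d^2(A+B)H^5\log\lvert\mathcal M\rvert/\epsilon^3)$ |
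| (c) | General-sum | An exact equilibrium of an averaged kernel | $\widetilde O(m^2d^2(\sum_iA_i)H^2\log\lvert\mathcal M\rvert/\epsilon^2)$ |

*Proof.* For (a), use $c\equiv1$, $\zeta=\epsilon/3$, and $\widehat P=\overline P$. Lemma 5(a) bounds the true gap by $2\sqrt2\zeta$.

For (b), use the cap rule (2). The right side of (3) is at most $\epsilon$ for a choice with $\zeta^{-2}=\widetilde O(H^3/\epsilon^3)$. Every $\widehat P\in\mathcal V$ then works, including the maximum-likelihood model of the final test data.

For (c), fix a stationary Nash equilibrium $\sigma[P]$ for each kernel. Every finite discounted game has one (Fink, 1964). The cap $c[P](s,z)=\sum_i\sigma[P]_{-i}(z_{-i}\mid s)$ has mass $\sum_iA_i$ and admits every unilateral deviation. With $\zeta=\epsilon/(3m)$, Lemma 5(a) bounds the true gap of $\sigma[\overline P]$ by $2\sqrt2m\zeta$. □

Each output is certified by the observable test in step 3. Rows (a) and (b) are plug-in learners. Row (c) is not, since an averaged kernel need not belong to $\mathcal M$. It follows the approach of Foster et al. (2023) and serves as the benchmark for Theorem 10.

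## 6 LOWER BOUNDS: EXACT SOLVERS AND ARBITRARY SOLVERS

### 6.1 Exact solving pays for every joint action

**Theorem 9** (Cost of nominal output)**.** *There are universal constants $c,C,\epsilon_0>0$ with the following property. Let*
$$A,B\ge3,\quad d\ge4,\quad H\ge\log_2d,\quad0<\epsilon\le\epsilon_0,\quad N\ge(dABH/\epsilon)^C.$$
*There is a zero-sum class of at most $N$ kernels of rank at most $d$ such that:*

*(a) One fixed pair has gap at most $\epsilon/\min\{A,B\}$ in every model.*

*(b) Suppose a learner's output always has gap at most $c\epsilon/\min\{A,B\}$ in at least one member of the class. To solve the class to accuracy $\epsilon$, it needs budget*
$$T\ge c\,\frac{dABH^2\log N}{\epsilon^2}.$$

Part (b) covers every exact solver and every tie-breaking rule, so Corollary 8(a) is tight up to logarithms. It also covers the nominal method of Anonymous (2027) with exact planning, and their search over nominal candidates, whatever exploration rule is used.

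The construction rests on the following payoffs, measured relative to $1/2$, with $\eta\ll\beta$.

| | Plain column $b$ | Bait column $a$ |
|---|---|---|
| Row $a$ | $-\beta$ if $(a,b)$ is special, otherwise $0$ | $\beta-\eta$ |
| Other rows | $0$ | $-\eta$ |

A bait column offers the minimizer a tiny gain and exposes it to row $a$. If the fitted model makes $(a,b)$ special, mixing the two columns cancels the exposure, and an exact solver takes the gain. The resulting strategy is safe only if that particular entry is correct. Appendix B shows that accurate nominal output therefore requires identifying the model.

### 6.2 Every general-sum solver has a hard class

**Theorem 10** (No universal repair)**.** *There are universal constants $c,\epsilon_1,A_0>0$ with the following property. Let $m\ge2$ be even, let each player have $A\ge A_0$ actions, and let $\gamma\ge1/2$. For every solver $\mathsf S$, there is a class of at most $J=A^m$ kernels of rank at most $m+1$ such that:*

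*(a) All models share an exact pure Nash equilibrium.*

*(b) Every plug-in learner for $\mathsf S$ that solves the class to accuracy $\epsilon_1$ needs budget at least $J^c=A^{cm}$.*

For fixed $\gamma$, Corollary 8(c) solves *every* class of this size and rank with $\widetilde O(m^6A)$ transitions.

The proof uses games indexed by graphs. Call a directed graph on $\{0,\dots,3\ell\}$ *admissible* if it is a disjoint union of paths and cycles, each with at least three vertices, and $0$ starts a path. A *sink* is the last vertex of a path. An *end* is a first or last vertex of a path, other than $0$.

**Lemma 11** (Path games)**.** *Under the conditions of Theorem 10, there is an integer $\ell\in[J^{c_1},J/2]$, with $c_1>0$ universal, for which the following holds. There are kernels $P_G$ of rank at most $m+1$, indexed by admissible graphs and sharing all other game data. Each profile points at no more than one vertex, by a rule independent of $G$, and:*

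*(a) Every profile of gap at most $\epsilon_1$ in $P_G$ points at an end of $G$.*

*(b) For each vertex $w$, one pure profile is an exact equilibrium of every $P_G$ in which $w$ is a sink.*

*(c) Given $G$ and $(s,z)$, at most six edges $e$ with $G-e$ admissible satisfy $P_{G-e}(\cdot\mid s,z)\ne P_G(\cdot\mid s,z)$.*

Appendix C proves the lemma.

*Proof of Theorem 10.* Choose a uniformly random ordering $v_1,\dots,v_{3\ell}$ of the nonzero vertices and an independent uniform $k\in\{\ell+1,\dots,2\ell\}$. Let $G$ consist of the two paths
$$0\to v_1\to\dots\to v_k,\qquad v_{k+1}\to\dots\to v_{3\ell}.$$
We can complete $G$ in two ways. Adding $v_k\to v_{k+1}$ leaves $v_{3\ell}$ as the only end. Adding $v_{3\ell}\to v_{k+1}$ leaves $v_k$ as the only end.

For at least one of these two vertices, the solver's output on $P_G$ points there with probability at most $1/2$. Hence one of the two completion types has this property for at least half of the choices of $G$.

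Condition on the completed graph of that type. For the first type, the added edge is uniform over $\ell$ path edges. For the second, it is uniform over a cycle with between $\ell$ and $2\ell$ edges. By averaging, there are a graph $G^\circ$ with a unique end $w$, which is a sink, and an edge set $\mathcal E$ with $\ell/2\le|\mathcal E|\le2\ell$, such that
$$\Pr\big[\mathsf S(P_{G^\circ-e})\text{ points at }w\big]\le\tfrac12\qquad\text{for all }e\in\mathcal E.\tag{5}$$
Let $\mathcal M=\{P_{G^\circ-e}:e\in\mathcal E\}$. The vertex $w$ is a sink in all these graphs, so Lemma 11(b) proves (a).

For (b), draw the true edge $e$ uniformly from $\mathcal E$. Couple the learner's run with a run on $P_{G^\circ}$ that is independent of $e$. The runs agree unless the latter uses a pair $(s,z)$ at which the kernels differ. By Lemma 11(c), this has probability at most $6T/|\mathcal E|$.

An accurate output must point at $w$ or at an endpoint of $e$. In the run on $P_{G^\circ}$, the first event has probability at most $1/2$ by (5). The second has probability at most $2/|\mathcal E|$. Success therefore requires
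$$\frac34\le\frac12+\frac{6T+2}{|\mathcal E|}.$$
Thus $6T+2\ge\ell/8$, which gives $T\ge J^{c_1/2}$ when $A_0$ is large enough. □

## 7 SCOPE AND EXTENSIONS

Algorithm 1 enumerates $\mathcal M$, so it lacks the oracle efficiency of Anonymous (2027). In Corollary 8(b), averaged kernels guide exploration, although the solver receives a single member of the class. We do not know whether the exponents of $d$, $H$, and $1/\epsilon$ in that row are optimal.

The lower bounds concern worst-case classes. Theorem 9 uses a state space exponential in the number of models per branch. The class in Theorem 10 depends on the solver, and its exponent $c$ is small. That theorem gives a separation from Corollary 8(c) only for sufficiently many players, and it concerns Nash rather than coarse correlated equilibria.

**Solvers that receive uncertainty.** Neither lower bound rules out planners that receive data-dependent bonuses or a confidence set, such as the crossed method of Anonymous (2027). Theorem 10 shows that, in general-sum games, the planner must receive something beyond one member of the class if the worst-case cost is to be polynomial in the number of players.

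## 8 CONCLUSION

The choice of solver changes how much data a fitted game needs. Exact zero-sum solving has a worst-case cost proportional to $AB$, while entropy regularization achieves $A+B$ with worse dependence on the other parameters. With many general-sum players, every solver that sees only one model from the class can be forced to pay exponentially. Two-player general-sum games and the optimal zero-sum solver remain open.

## A PROOFS OF THE UPPER BOUNDS

### A.1 Trajectory comparisons

*Proof of Lemma 5.* Part (a) follows from $\mathrm{TV}\le\sqrt2\mathsf h$.

For the other parts, cut the trajectory upon arrival at a stopping time $\sigma$. Let $p,p'$ denote prefix probabilities under the two kernels, and let $D_\sigma$ be the distance between the cut laws. Multiplying Hellinger affinities gives
$$D_\kappa^2=D_\sigma^2+\sum_\omega\sqrt{p(\omega)p'(\omega)}\,D(\omega)^2.\tag{6}$$
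The sum is over prefixes cut before termination, and $D(\omega)\le1$ is the distance between their continuation laws.

For (b), let $\sigma$ be the first time that $p'(\omega)>4p(\omega)$. Earlier prefixes have $\sqrt{pp'}\le2p$. Applying (6) one step at a time to the cut process gives
$$D_\sigma^2\le2H\,\mathbb E_{d_P^\kappa}\mathsf h^2_{P,P'}.$$
The remainder vanishes because survival to time $t$ has probability $\gamma^t$. On a prefix cut at $\sigma$, we have $\sqrt{pp'}\le2(\sqrt{p'}-\sqrt p)^2$. The sum in (6) is therefore at most $4D_\sigma^2$, which proves (b).

For (c), put $u(s)=D_c(\widehat P,\overline P\mid s)$. Follow $\kappa$ until time $t$, then switch to a policy approaching the supremum that defines $u(s_t)$. The combined policy obeys $c$. Equation (6) and the inequality $p\le2\sqrt{pp'}+(\sqrt p-\sqrt{p'})^2$ give
$$\gamma^t\,\mathbb E_{\overline P,\kappa}u(s_t)^2\le2\zeta^2.$$
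For any $f\in[0,1]$, the inequality $p\le2q+2(\sqrt p-\sqrt q)^2$ implies $\mathbb E_pf\le2\mathbb E_qf+4\mathsf h^2(p,q)$. Apply this to the terminated trajectories under $P$ and $\overline P$. We obtain
$$\gamma^t\,\mathbb E_{P,\kappa}u(s_t)^2\le\min\{\gamma^t,8\zeta^2\}.$$
Splitting the sum at $t_0=\lceil H\log(1/(8\zeta^2))\rceil$ bounds it by $8\zeta^2(t_0+H)\le16H\zeta^2\log(1/\zeta)$. □

### A.2 Termination of Algorithm 1

We use a standard determinant argument. Write $\rho(g)=\mathbb E_\rho g$.

**Lemma 12** (Counting roll-ins)**.** *Let distributions $\rho_1,\dots,\rho_k$ span a space of dimension $D$. Suppose that $\Delta>0$ and that functions $g_j:\mathcal S\to[0,1]$ satisfy*
$$\rho_j(g_j)\ge\Delta,\qquad\sum_{i<j}\rho_i(g_j)\le\Delta.$$
*Then $k=O(D\log(2D/\Delta))$.*

*Proof.* Choose a maximum-volume basis among the distributions. By Cramer's rule, $\rho_i(g_j)=x_i^\top w_j$ with $x_i,w_j\in[-1,1]^D$. Put $\Sigma_j=(\Delta^2/D)I+\sum_{i<j}x_ix_i^\top$. Nonnegativity gives $w_j^\top\Sigma_jw_j\le2\Delta^2$, so Cauchy–Schwarz gives $x_j^\top\Sigma_j^{-1}x_j\ge1/2$. Each step multiplies the determinant by at least $3/2$. Comparing with the trace yields $(3/2)^k\le(1+kD/\Delta^2)^D$. □

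*Proof of Theorem 7.* Set $\Delta=\zeta^2/(40H)$, and let the integer $k_0$ be the bound of Lemma 12 for dimensions at most $d+1$. Choose
$$R=4(k_0+1)+\lceil8\log(4/\delta)\rceil,\qquad L=\log\frac{8R|\mathcal M|}\delta,\qquad n=\Big\lceil\frac{2\Lambda L}\Delta\Big\rceil.$$
Write $\rho_i=\rho^{\kappa_i}$. These distributions lie in the span of $d_0$ and the rows of $P^\star$, which has dimension at most $d+1$. Define
$$g_{P,c}(s)=\min\Big\{1,\sum_zc(s,z)\,\mathsf h^2_{P^\star,P}(s,z)\Big\}.$$
A probe with $(\kappa_i,c)$ has expected squared Hellinger error at least $\rho_i(g_{P,c})/\Lambda$.

*The test.* For each fixed $P$, both
$$e^{\mathcal L(P)-\mathcal L(P^\star)}\quad\text{and}\quad\exp\Big(\frac{\mathcal L(P)-\mathcal L(P^\star)}2+\frac n\Lambda\sum_{i<j}\rho_i(g_{P,c})\Big)$$
have expectation at most one. This follows by conditioning before each probe, since the square root of its likelihood ratio has mean $1-\mathbb E\mathsf h^2$. The same conditioning applies to the accumulated data under a fixed cap. Markov's inequality and a union bound show that, except with probability $\delta/4$, every round satisfies
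$$P^\star\in\mathcal V,\qquad\sum_{i<j}\rho_i(g_{P,c})\le\frac{3\Lambda L}{2n}\le\Delta\quad\text{for all }P\in\mathcal V.\tag{7}$$

*The average.* The product of posterior predictive probabilities is at least $1/|\mathcal M|$ times the true likelihood. The expected sum of predictive KL errors is thus at most $\log|\mathcal M|$. Since $\mathsf h^2\le\mathrm{KL}/2$, the chosen kernel satisfies, conditionally on earlier rounds,
$$\mathbb E\sum_{i<j}\rho_i(g_{\overline P,c[\overline P]})\le\frac{\Lambda\log|\mathcal M|}{2n}\le\frac\Delta4.$$
Call a round *good* if this sum is at most $\Delta$. Each round is good with conditional probability at least $3/4$. Under a fixed cap, every round is good on (7), because $\overline P\in\mathcal V$.

*Progress.* Suppose (7) holds and a good round does not return. By the triangle inequality, some $P'\in\mathcal V\cup\{\overline P\}$ has $D_{\kappa_j}(P^\star,P')>\zeta/2$. Since $\kappa_j$ obeys $c$, Lemma 5(b) gives $\rho_j(g_{P',c})>\Delta$. The sum over earlier roll-ins is at most $\Delta$. Lemma 12, applied to these rounds, bounds their number by $k_0$.

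By Azuma's inequality, the probability of completing $R$ rounds with fewer than $R/4$ good ones is at most $e^{-R/8}\le\delta/4$. Outside these failure events, the algorithm returns with $P^\star\in\mathcal V$.

It makes at most $R^2n$ probes, or $Rn$ under a fixed cap. Except with probability $\delta/4$, each takes at most $1+H\log(4R^2n/\delta)$ transitions. This gives both bounds. □

## B PROOF OF THE ZERO-SUM LOWER BOUND

### B.1 Construction

Exchanging the players if necessary, assume $A\le B$. Set
$$A'=\lfloor A/3\rfloor,\quad B'=\lfloor B/3\rfloor,\quad q_0=\tfrac1{192},\quad q=\frac{q_0}H,\quad\beta=\frac{8\epsilon}{q_0^2},\quad\eta=\frac\epsilon A.$$
Choose $\epsilon_0$ so that $\beta\le1/4$. Let $k$ be the largest power of two with $2k+2\le d$, so $k\ge d/5$. Put $N_0=\lfloor N/k\rfloor$.

**States.** The initial state repeats with probability $\gamma$ and otherwise moves to the root of a binary tree with $k$ leaves. The minimizer steers through the tree. Entering leaf $j$ draws a fresh state $(j,x)$ of *branch* $j$. Two absorbing states, high and low, have rewards $1-\gamma$ and $0$. Every other state has reward $(1-\gamma)/2$.

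**Models and contexts.** Assign $N_0$ models to each branch. The context $x$ lists a matrix $\xi_M\in\{0,\pm1\}^{A'\times B'}$ for each model $M$ of that branch. These matrices are independent. Each is zero with probability $1-q$. Otherwise it has one nonzero entry, a *needle*, with uniform position and sign. Outside the branch of $M$, put $\xi_M=0$. The law of $x$ is the same in every model.

**Actions.** At a branch state, the rows are $0,1,\dots,A'$. The columns are *wait*, $B'$ plain columns, and $A'$ bait columns. Surplus rows copy row $0$, and surplus columns copy wait. Waiting redraws the context in the same branch.

Every other column is a *gamble*. In model $M$, a gamble leads to high with probability $1/2+W$ and to low otherwise, where
$$W(a,\text{plain }b)=\beta\,\xi_M(a,b),\qquad W(a,\text{bait }a')=\beta\,\mathbf 1\{a=a'\}-\eta,$$
and $\xi_M(0,b)=0$.

All transitions are mixtures of $2k+2$ fixed distributions, so the rank is at most $d$. A gamble at time $t$ gives expected return $1/2+\gamma^{t+1}W$, and never gambling gives $1/2$. The pair (row $0$, always wait) has gap at most $\eta$ in every model. This proves Theorem 9(a).

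### B.2 A wrong model has an exploitable equilibrium

**Lemma 13.** *If $\mathrm{Gap}_{\widehat M}(\pi,\nu)\le\eta q_0^2/2$, then $\mathrm{Gap}_M(\pi,\nu)>\epsilon$ for every $M\ne\widehat M$.*

*Proof.* Call bait column $a$ *matched* at a state where $\widehat M$ has a negative needle in row $a$. Let
$$w=\mathbb E_\nu\big[\gamma^{t+1}\mathbf 1\{\text{the gamble uses a matched bait}\}\big],$$
where $t$ is the gamble time. This quantity depends neither on the maximizer's policy nor on the true model.

In $\widehat M$, the minimizer can go to that model's branch and wait for a negative needle $(a,b)$. It then mixes plain $b$ and bait $a$ equally, which gives $W=-\eta/2$ against every row. Since $H\ge\max\{2,\log_2k\}$, the expected discount factors for leaving the initial state, crossing the tree, waiting, and gambling are
$$\frac\gamma{1+\gamma}\ge\frac13,\qquad\gamma^{\log_2k}\ge\frac14,\qquad\frac{q/2}{1-\gamma(1-q/2)}\ge\frac{q_0}4,\qquad\gamma\ge\frac12.$$
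The minimizer thus holds the return to at most $1/2-\eta q_0/192=1/2-\eta q_0^2$.

Against $\nu$, let the maximizer play uniformly over those rows in $\{0,\dots,A'\}$ that contain no negative needle of $\widehat M$. Plain columns then have $W\ge0$. Unmatched baits have mean at least $\beta/(A'+1)-\eta\ge0$, and matched baits have $W=-\eta$. The return is at least $1/2-\eta w$. Therefore $\mathrm{Gap}_{\widehat M}\ge\eta(q_0^2-w)$, and the hypothesis gives $w\ge q_0^2/2$.

Now let $M\ne\widehat M$ be true. The maximizer plays the row of $\widehat M$'s negative needle whenever there is one and $\xi_M=0$. Otherwise it plays row $0$. Every gamble has $W\ge-\eta$, and a matched bait with $\xi_M=0$ has $W=\beta-\eta$.

At each time, the probability of seeing both a negative needle of $\widehat M$ and a needle of $M$ is at most $q^2/2$. Such states contribute at most $Hq^2/2\le q_0^2/4$ to $w$. The maximizer therefore obtains at least $1/2+\beta q_0^2/4-\eta$ against $\nu$. Against $\pi$, the minimizer obtains $1/2$ by waiting. Hence $\mathrm{Gap}_M\ge2\epsilon-\eta>\epsilon$. □

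Consequently, a learner as in Theorem 9(b), with $c\le q_0^2/2$, identifies the true model with probability at least $3/4$.

### B.3 The cost of identification

Put
$$K=\frac{A'B'}q,\qquad G_0=\frac{K\log N_0}{64\beta^2},\qquad U=N_0^{1/4},$$
and suppose $T\le HkG_0/4$. For large enough $C$, the condition on $N$ ensures
$$TAB\le N_0^{1/4},\qquad N_0\ge\max\{16^8,\sqrt N\}.\tag{8}$$

Run the learner on the null kernel, whose plain columns always have $W=0$. Subscripts $0$ refer to this run. Each gamble requires its own departure from the initial state, so the expected number of gambles is at most $T/H$. Fix a branch with at most $T/(Hk)$ expected gambles. Let $F$ be the event that it receives at most $G_0$. Then $\Pr_0(F)\ge3/4$.

For a model $M$ of this branch, let $L_M$ be its likelihood ratio against the null. A gamble in this branch at a cell $z\in[A']\times[B']$ multiplies $L_M$ by $1\pm2\beta\xi_M(z)$, with one fair sign shared by all models. Other transitions leave it unchanged.

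Freeze $L_M$ when it first reaches $U$, and call $M$ *active* until then. Write $\widetilde L_M$ for the frozen process, and define
$$Z=\frac1{N_0}\sum_M\widetilde L_M,\qquad\Phi=\sum_M\widetilde L_M^2.$$
At most $T$ contexts are drawn in this branch. Each is independent of the current likelihood ratios.

*The average ratio stays near one.* The process $Z$ is a null martingale with mean one. Bound its squared increment by summing over all cells the learner could choose. Independence and the symmetric needle signs give, for each context,
$$\frac{4\beta^2}{N_0^2}\,\mathbb E_x\sum_z\Big(\sum_{M\text{ active}}L_M\xi_M(z)\Big)^2=\frac{4\beta^2q}{N_0^2}\sum_{M\text{ active}}L_M^2\le\frac{U^2}{N_0}.$$
By (8), the final value satisfies
$$\mathbb E_0|Z-1|\le\sqrt{TU^2/N_0}\le N_0^{-1/8}.\tag{9}$$

*Frozen models carry little mass.* For a fresh context, put $S_z=\sum_{M\text{ active}}L_M^2\xi_M(z)^2$. Its conditional mean $\mu$ is at most $\Phi/K$, and its variance is at most $U^2\mu$. If $\mu>0$, then $(S_z-2\mu)_+\le(S_z-\mu)^2/(4\mu)$. Hence
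$$\mathbb E_x\sum_z(S_z-2\mu)_+\le ABU^2/4,$$
which also holds when $\mu=0$.

A gamble at $z$ increases $\Phi$ in conditional expectation by
$$4\beta^2S_z\le\frac{8\beta^2}K\Phi+4\beta^2\sum_{z'}(S_{z'}-2\mu)_+.$$
Let $G$ count the gambles in this branch. Then $\Phi(1+8\beta^2/K)^{-G}$ increases in expectation by at most $ABU^2$ per context. Its final mean is at most $N_0+TABU^2\le2N_0$. Therefore
$$\mathbb E_0[\Phi\mathbf 1_F]\le2N_0e^{8\beta^2G_0/K}=2N_0^{9/8}.\tag{10}$$

*Conclusion.* Frozen models contribute at most $\Phi/(N_0U)$ to $Z$. The learner's guess $\widehat M$, if active, contributes at most $U/N_0$. A change of measure, (9), and (10) give
$$
\begin{aligned}
\frac1{N_0}\sum_M\Pr\nolimits_M(\widehat M\ne M)
&\ge\mathbb E_0\Big[\mathbf 1_F\Big(Z-\frac\Phi{N_0U}-\frac U{N_0}\Big)\Big]\\
&\ge\frac34-4N_0^{-1/8}\ge\frac12.
\end{aligned}
$$
Identification with probability $3/4$ thus requires
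$$T>HkG_0/4=\Omega(dABH^2\log N/\epsilon^2).$$
This proves Theorem 9(b). □

## C CONSTRUCTION OF THE PATH GAMES

This appendix proves Lemma 11. On $\mathbb R^n$, use the normalized inner product $\langle x,y\rangle=n^{-1}\sum_ix_iy_i$ and its norm. Set $\lambda=1/200$ and $\ell=\lfloor e^{\lambda^2n/4}/4\rfloor$. For large $n$, Hoeffding's inequality and a union bound give vectors $p_0,\dots,p_{3\ell}\in\{\pm1\}^n$ with $|\langle p_u,p_v\rangle|\le\lambda$ for $u\ne v$. Every convex combination of them satisfies
$$\Big|\Big\langle\sum_u\alpha_up_u,p_w\Big\rangle-\alpha_w\Big|\le\lambda.\tag{11}$$
We call the coefficients $\alpha_w$ its *weights*.

### C.1 A Lipschitz map for each graph

Fix an admissible graph $G$. On each component, let $\Gamma(t)$ interpolate linearly between the vectors $p_v$, visiting consecutive vertices at consecutive integers. Extend $\Gamma$ periodically on a cycle and constantly beyond the extremities of a path. Let $\varrho(x)$ be the distance from $x$ to the union of these curves.

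Suppose $\varrho(x)<4\lambda$. Let a nearest curve point lie on the edge $u\to v$ and have weights $\alpha$. Define
$$\xi_w(x)=(\langle x,p_w\rangle-5\lambda)_+.$$
By (11), $\alpha_w-10\lambda\le\xi_w\le\alpha_w$. Thus $\xi$ is supported on $\{u,v\}$ and has sum at least $1-20\lambda=0.9$. Its normalization is the weight vector of a point $\Gamma(t(x))$ on the same edge. Each normalized weight is at least $\alpha_w-10\lambda$. Since the two weights sum to one, each differs from $\alpha_w$ by at most $10\lambda$.

Let $\psi$ equal $1$ on $[0,\lambda]$ and $-1$ on $[2\lambda,\infty)$. Let $\varphi$ equal $1$ on $[0,2\lambda]$ and $0$ on $[3\lambda,\infty)$. Interpolate both linearly. Define a self-map of $[-1,1]^n$ by
$$f_G(x)=\big(1-\varphi(\varrho)\big)p_0+\varphi(\varrho)\,\Gamma\big(t(x)+\psi(\varrho)\big),\qquad\varrho=\varrho(x),$$
with $f_G(x)=p_0$ when $\varrho\ge3\lambda$. Points very near a curve move forward along it. Points in a surrounding shell move backward.

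**Lipschitz bound.** Between two points with $\varrho<4\lambda$, at most four coordinates of $\xi$ differ. Their normalized weights therefore differ by at most $9\|x-x'\|$ in $\ell_1$. When this is below $2$, the supports meet, so the two curve points lie on equal or adjacent edges. Their parameters then differ by at most the same amount, modulo the period on a cycle.

The map $\Gamma$ is $2$-Lipschitz and $\varrho$ is $1$-Lipschitz. Thus $f_G$ is locally Lipschitz with a universal constant $L_0$ where $\varrho<4\lambda$, and it is constant where $\varrho>3\lambda$. Since the cube is convex, $f_G$ is globally $L_0$-Lipschitz.

**Locality.** If $\varrho(x)\ge3\lambda$, deleting an edge leaves $f_G(x)=p_0$. Otherwise choose $w$ with $\xi_w(x)>0$. Every nearest edge contains $w$, and the parameter $t(x)+\psi$ is within distance two of that of $w$. Deleting an edge can change $f_G(x)$ only if that edge has an endpoint within graph distance two of $w$. There are at most six such edges.

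**Lemma 14** (Approximate fixed points)**.** *If $\|x-f_G(x)\|\le\lambda$, then $\langle x,p_w\rangle\ge0.8$ for some end $w$ of $G$.*

*Proof.* If $f_G(x)$ lies on a curve, then $\varrho(x)\le\lambda$. It does lie on a curve when $\varrho\le2\lambda$ or $\varrho\ge3\lambda$. This leaves two cases.

In either case, write $\Gamma(t(x))=(1-\theta)p_u+\theta p_v$ on the edge $u\to v$. Its weights differ from the inner products $\langle x,p_w\rangle$ by at most $15\lambda$. The weights of $f_G(x)$ differ from those inner products by at most $2\lambda$. The two sets of weights therefore agree within $0.1$.

*Case 1: $\varrho\le\lambda$.* Here $f_G(x)=\Gamma(t(x)+1)$. If $v$ is not a sink, this point has weight $0$ on $u$ and $1-\theta$ on $v$. Agreement would require both $\theta\ge0.9$ and $|2\theta-1|\le0.1$, which is impossible. So $v$ is a sink, $f_G(x)=p_v$, and $\langle x,p_v\rangle\ge1-\lambda$.

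*Case 2: $2\lambda<\varrho<3\lambda$.* Here $f_G(x)=(1-\varphi)p_0+\varphi\Gamma(t(x)-1)$ is off the curves, so $u\ne0$. Its weight on $v$ is zero, which gives $\theta\le0.1$. If $u$ had a predecessor, the weight of $f_G(x)$ on $u$ would be $\varphi\theta\le0.1$, although $1-\theta\ge0.9$. Hence $u$ starts a path, and $\langle x,p_u\rangle\ge0.9-15\lambda\ge0.8$. □

### C.2 From maps to low-rank games

*Proof of Lemma 11.* Choose a universal grid size $K$ and a universal $\epsilon_1>0$ such that
$$\omega:=\sqrt{16\epsilon_1+2/(K-1)^2}\le\frac\lambda{1+L_0}.$$
Put $b=\lfloor\log_KA\rfloor$ and $n=mb/2$. For large enough $A_0$, this gives $J^{c_1}\le\ell\le J/2$ with a universal $c_1>0$.

Each player chooses $b$ coordinates from the grid of $K$ equally spaced points in $[-1,1]$, including both endpoints. Surplus actions are duplicates. The first $m/2$ players together choose $x\in[-1,1]^n$, and the others choose $y$. A player controlling the coordinate block $I$ has payoff
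$$u_i=1-\frac1{4b}\sum_{j\in I}(x_j-f_G(y)_j)^2\quad\text{or}\quad u_i=1-\frac1{4b}\sum_{j\in I}(y_j-x_j)^2,$$
according to its group. All payoffs lie in $[0,1]$.

The game has one initial state and absorbing states $1,\dots,m,\bot$. The kernel $P_G$ moves from the initial state to $i$ with probability $u_i/m$, and otherwise to $\bot$. Player $i$ receives $1-\gamma$ in state $i$ and zero elsewhere. The rewards do not depend on $G$, the rank is at most $m+1$, and player $i$'s return is $(\gamma/m)\mathbb Eu_i$.

A profile *points at* $w$ if $\langle\bar x,p_w\rangle\ge0.8$, where $\bar x=\mathbb Ex$. It cannot point at two vertices, because $\|\bar x\|\le1$ and $\|p_u+p_v\|\le\sqrt{2+2\lambda}<1.6$.

For (a), put $\bar f=\mathbb Ef_G(y)$. Under a profile, $x$ and $y$ are independent. Let each player deviate to the grid point nearest its block of $\bar f$ or $\bar x$. This gives
$$\mathrm{Gap}_{P_G}\ge\frac\gamma8\Big(\mathbb E\|x-\bar f\|^2+\mathbb E\|y-\bar x\|^2-\frac2{(K-1)^2}\Big).$$
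If the gap is at most $\epsilon_1$, both expectations are at most $\omega^2$. Hence
$$\|\bar x-f_G(\bar x)\|\le\|\bar x-\bar f\|+L_0\,\mathbb E\|y-\bar x\|\le(1+L_0)\omega\le\lambda.$$
Lemma 14 proves (a).

If $w$ is a sink, then $f_G(p_w)=p_w$. The pure profile $x=y=p_w$ gives every player the maximum payoff, which proves (b).

Finally, a transition depends on $G$ only through the value $f_G(y)$ at one point. The locality property in Appendix C.1 proves (c). □
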